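# An Exponential Cost of Depth for UCB-DMA and Related Learners in Structured Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari, Mazumdar and Sastry showed that agents in an $\alpha$-reducible matching market can attain logarithmic regret without communication or coordination. Their algorithm, UCB-DMA, ranks firms by a UCB index and lets an adversarial bandit rule request or prune each firm. The constant in their bound is exponential in the depth $K$ of the market, which they attribute to the proof. We show that the exponential is real, and we locate its base. For large $K$, enough firms, a small gap $\Delta$ and a suitable finite horizon $T$, there is a serial dictatorship in which UCB-DMA has total regret $\Omega(2^K|\mathcal F|\log T/\Delta^2)$, where $\mathcal F$ is the set of firms. With learning rate $1/|\mathcal F|$, we match this up to a factor $K$. The lower bound extends to a class of rules that follow their cumulative record. We also show that forgetting successes does not remove the exponential. Exponential backoff at rate $\gamma$ can incur expected regret $(1+\gamma)^K$, up to polynomial factors, even when all agents have different favorite firms.

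## 1 Introduction

An agent who learns in a two-sided matching market has two tasks. It must find out which firms it likes, and it must find out which firms will accept it. Maheshwari, Mazumdar and Sastry [MMS22] proposed giving these tasks to separate subroutines. A stochastic bandit index orders the firms. A second subroutine, one per firm, decides whether to request that firm or skip it. The agent uses only its own history and follows no shared schedule.

For an $\alpha$-reducible market with agents $\mathcal A$, firms $\mathcal F$, depth $K$ and gap $\Delta$, they bound the total stable regret of their algorithm UCB-DMA by

$$O\big(C_K|\mathcal A||\mathcal F|\log T\,(1+\Delta^{-2})\big).\tag{1}$$

Their $C_K$ is exponential in $K$, with an unspecified base, and $K$ can equal the number of agents. On the evidence of simulations, they ascribe this growth to their analysis rather than to the design, and they leave a better bound as an open problem. We address the question:

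> **How small can $C_K$ be made, by a better analysis or by changing the rule that handles rejections?**

The obstacle is that a delay grows as it passes from one agent to the next. An agent who has held a firm for $\tau$ rounds keeps requesting it for about $\tau$ more rounds after losing it. Its own stable match therefore stays vacant for $2\tau$ rounds, and the next agent becomes attached to that firm.

**Contributions.**

1. We prove a lower bound of order $2^K|\mathcal F|\log(1/\Delta)/\Delta^2$ in a serial dictatorship with $K$ agents (Theorem 1). It requires $K$ large, $|\mathcal F|\ge1025K$ and $\Delta$ polynomially small. It holds for every sub-Gaussian noise law and for all *ledger rules* with small enough error. These include the rule of UCB-DMA and Exp3-type rules. Hence $C_K=\Omega(2^K/K)$.
2. We prove that $C_K=O(K(2+24\eta)^K/\eta)$ for UCB-DMA with learning rate $\eta\le1/50$, in every $\alpha$-reducible market with utilities in $[0,1]$ (Theorem 2). For $\eta=1/|\mathcal F|$ and small $\Delta$, the two bounds differ by a factor $O(K)$ at the horizon of Theorem 1.
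3. We treat exponential backoff rules, which keep no credit for past successes. For large $K$, backoff at rate $\gamma$ can incur expected regret $(1+\gamma)^K/\mathrm{poly}(K,\log(1/\gamma))$ (Theorem 3).

The lower bounds concern these two classes of rules at explicit finite horizons. They do not cover all decentralized algorithms, and they do not determine the coefficient of $\log T$ as $T\to\infty$ in a fixed market.

**Organization.** Section 2 reviews earlier work, and Sections 3 and 4 describe the model and the algorithms. Section 5 states the results and outlines the argument. Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related works

Stable regret was introduced in [LMJ20]. For serial dictatorships, [SBS21] proved an $\Omega(\log T/\Delta^2)$ lower bound and gave a phase-based algorithm whose regret is polynomial in the market size. Coordinated algorithms for wider classes of markets followed [BSS21, KL23]. An exponential lower bound must therefore be specific to a family of algorithms. Algorithms without phases are analyzed in [LRMJ21, MMS22, ES24], and their upper bounds contain exponential constants. We know of no earlier exponential lower bound for the design of [MMS22]. The exponential bounds of [AGMRV11] concern better- and best-response dynamics with known preferences in general markets.

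The closest work in technique is that of Wu, Xu and Yao [WXY22]. They show that dual averaging with exact gradients needs exponentially many rounds in a dominance-solvable game, because each elimination must undo an accumulated score. The idea that such inertia compounds is theirs, and related effects appear in [PPSC23, CFG+24, APPS26]. In our setting the feedback is bandit, the scores of UCB-DMA fluctuate by a constant fraction of their size, and UCB exploration disturbs every agent. We control these effects well enough to identify the base of the exponential. Our bound for backoff rules also covers learners that discard their history after one success.

The request rule of UCB-DMA comes from the path-length algorithms of [WL18, BLLW19]. Our analysis of it uses the idea of [BLLW19] that a bias toward the last action pays for the second-order error. Our upper bound refines the level-by-level accounting of [MMS22].

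## 3 Setting

There are agents $\mathcal A$ and firms $\mathcal F$, with $|\mathcal A|\le|\mathcal F|$. Agent $a$ has distinct unknown utilities $u_a(f)\in[0,1]$, and each firm ranks the agents strictly. In each round, every agent requests one firm, and each firm accepts its most preferred requester. A rejected agent *collides* and receives nothing. Agents observe only their own acceptances and rewards.

The $k$-th match of $a$ with $f$ yields $u_a(f)$ plus noise. The noise variables are independent, centered and 1-sub-Gaussian. We draw all rewards in advance and call the result the *reward table*. Firm $f$ is *blocked* for $a$ in a round if it is requested by an agent whom it prefers to $a$. Otherwise it is *free* for $a$.

### 3.1 Preliminaries on matching markets

A *fixed pair* is an agent and a firm that rank each other first. A market is *$\alpha$-reducible* if every submarket has a fixed pair. Removing all fixed pairs repeatedly divides the agents into levels $\mathcal A_1,\dots,\mathcal A_K$ and produces the unique stable matching $a\mapsto f_a^*$. We call $K$ the *depth*. In a *serial dictatorship* all firms share one ranking, so $K=|\mathcal A|$.

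A firm is *super-optimal* for $a$ if $a$ prefers it to $f_a^*$, and *sub-optimal* if $a$ prefers $f_a^*$ to it. Two facts follow directly from the order of removal.

- **(S1)** If $f_a^*$ prefers $a'$ to $a$, then $a'$ has an earlier level than $a$, and $f_a^*$ is sub-optimal for $a'$.
- **(S2)** A super-optimal firm for $a$ is the stable match of an agent at an earlier level, and the firm prefers that agent to $a$.

The *gap* is $\Delta=\min_{a,\,f\ne f_a^*}|u_a(f)-u_a(f_a^*)|$. The *stable regret* $R_a(T)$ is $Tu_a(f_a^*)$ minus the sum of the utilities of the matches that $a$ obtains in $T$ rounds. Throughout, $T\ge2$, logarithms are natural, and implied constants are absolute unless stated otherwise.

## 4 Description of the Algorithms

In each round, an agent scans the firms in decreasing order of index, breaking ties in a fixed order. At each firm it *calls* that firm's *request rule*. The rule either requests the firm, which ends the scan, or *prunes* it for this round. If every rule prunes, the agent makes a *fallback* request to the firm of highest index. A fallback updates only the reward statistics of that firm.

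### 4.1 Stochastic Bandit Subroutine

Let $\beta(x)=1+x\log^2x$. Suppose an agent has had $s$ matches in total, of which $k$ were with $f$ and had average reward $\hat\mu_k$. As in [MMS22], the index of $f$ is

$$\hat\mu_k+\sqrt{2\log\beta(s+1)/k},$$

and it is $+\infty$ if $k=0$. We call the square root the *bonus*.

### 4.2 Request Rules

We analyze one rule at a time, in an arbitrary *environment* with $\sigma$-fields $\mathcal H_{t-1}\subseteq\mathcal G_t\subseteq\mathcal H_t$. The field $\mathcal G_t$ determines three things: whether the rule is called in round $t$, the indicator $b_t$ that its firm is blocked, and its request probability $p_t$. The rule then tosses a coin independent of $\mathcal G_t$. Stopping times refer to $(\mathcal H_t)$.

A market is such an environment, with $\mathcal G_t$ containing the past and all other coins of round $t$. It remains one after conditioning on the reward table. In a serial dictatorship we may also condition on all coins of higher-ranked agents, since lower-ranked agents do not affect them.

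Up to round $t$, let $P(t)$ count the rule's prunes, $B(t)$ its blocked calls, $M(t)$ its accepted requests and $C(t)$ its collisions.

**The rule of UCB-DMA.** Fix $\eta\in(0,1/50]$. The rule stores $\xi\in\mathbb R$ and its last loss $L$, both initially $0$. Define $x,y\in(0,1)$ by $x+y=1$ and $1/x-1/y=\xi$. In the first call, $p=1/2$. Afterwards, $p$ depends on the outcome of the previous call, which we call the *state*:

| state | $L$ | request probability |
|---|---|---|
| pruned | $0$ | $p=x/(1+4\eta)$ |
| matched | $-1$ | $p=1-y/(1+8\eta)$ |
| collided | $1$ | $p=x$ |

Write $\ell=2b_t-1$. A request adds $\eta(\ell-L)/(2p)$ to $\xi$, and a prune adds $\eta L/(2(1-p))$. This is the update of [MMS22], with their choice $\lambda=8\eta$.

Theorem 1 uses only the following properties of this rule. We write $\delta W$ for the increment $W_t-W_{t-1}$ of a process $W$.

**Definition 1.** A rule is a *ledger rule with error $\rho\ge1$ up to horizon $T$* if, in every environment, there is an adapted process $W$ that starts at $0$, changes only in calls, and satisfies the following.

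- **(A1)** For every stopping time $\sigma\le T$,
$$\mathbb EP(\sigma)\le2\,\mathbb EB(\sigma)+\rho,\qquad \mathbb EC(\sigma)\le2\,\mathbb EM(\sigma)+\rho.$$
- **(A2)** In each call, $\mathbb E[\delta W\mid\mathcal G_t]=1-2b_t$ and $\mathbb E[(\delta W)^2\mid\mathcal G_t]\le|W_{t-1}|+\rho$.
- **(A3)** Let $\varepsilon\in(0,1]$ and let $\sigma\le\sigma'\le T$ be stopping times. If $W_{t-1}\ge\varepsilon t$ whenever $\sigma<t\le\sigma'$, then $\mathbb E[P(\sigma')-P(\sigma)]\le\rho/\varepsilon$.

Condition (A1) follows from small regret against the two constant actions. Conditions (A2) and (A3) say that the rule keeps an unbiased record of free calls minus blocked calls, and requests when that record is strongly positive.

**Proposition 1.** *The following are ledger rules.*

*(a) The rule of UCB-DMA, with $\rho=O(\eta^{-1}\log T)$. It also satisfies $\mathbb EC(\sigma)\le(1+24\eta)\mathbb EM(\sigma)+\rho$.*

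*(b) The rule $p=T^{-1/3}+(1-T^{-1/3})\varphi(W/T^{2/3})$, where each request adds $(1-2b_t)/p$ to $W$, and $\varphi$ is a distribution function with bounded density and finite mean. Here $\rho=O_\varphi(T^{2/3})$. Logistic $\varphi$ gives Exp3 with forced exploration.*

*(c) Any rule that, in every environment, satisfies the second inequality of (A1) with error $\rho_0$, and prunes at most $\rho_0$ times in expectation while its free calls outnumber its blocked calls by at least $\rho_0$. Here $\rho=2\rho_0+1$.*

The condition in (c) is a version of the mean-based property of [BMSW18]. Our second class of rules keeps no credit for past successes.

**Definition 2.** Let $\gamma\in(0,1]$. A *$\gamma$-backoff rule* stores a window $w\ge1$, initially $1$, and requests with probability $1/w$. A prune leaves $w$ unchanged. A collision multiplies $w$ by a factor in $[1+\gamma,2]$. A match replaces $w$ by a value in $[1,\max\{1,w/(1+\gamma)\}]$. These choices may depend arbitrarily on the rule's history.

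In particular, a backoff rule may reset $w$ to $1$ after every match.

## 5 Bounds on the regret

**Theorem 1.** *There are absolute constants $c$ and $K_0$ such that the following holds. Let $K\ge K_0$, $N\ge1025K$ and $0<\Delta\le N^{-c}$. Set*

$$n=\Big\lfloor\frac{\log(1/\Delta)}{25\Delta^2}\Big\rfloor,\qquad T=(16K)^{2K}Nn.$$

*There is a serial dictatorship with $K$ agents, $N$ firms and gap $\Delta$ such that, for every noise law, if all request rules are ledger rules with error $\rho\le n/(48K^2)$ up to horizon $T$, then*

$$\sum_a\mathbb ER_a(T)=\Omega\Big(\frac{2^KN\log(1/\Delta)}{\Delta^2}\Big).$$

*The same lower bound holds for the expected number of rounds whose outcome is not the stable matching. The hypothesis holds for UCB-DMA whenever $\Delta\le\eta\le1/50$.*

The rules may differ between agents and may be tuned to the market and the horizon. The ratio $T/n$ does not depend on $\Delta$. Any family of ledger rules with error $o(T)$ therefore meets the hypothesis once $\Delta$ is small enough.

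**Theorem 2.** *Suppose all agents run UCB-DMA with $\eta\le1/50$ in an $\alpha$-reducible market, and put $\theta=2+24\eta$. For every $i\le K$,*

$$\sum_{j\le i}\sum_{a\in\mathcal A_j}\mathbb ER_a(T)=O\Big(i\,|\mathcal F|\log T\Big(\frac1{\Delta^2}+\frac1\eta\Big)\sum_{j\le i}\theta^{i-j}|\mathcal A_j|\Big).$$

**Corollary 1.** *In the setting of Theorem 1, assume also that $\Delta\le K^{-K}$. For $\eta=1/N$, the worst-case total regret of UCB-DMA over serial dictatorships with these parameters lies between*

$$\Omega(2^KN\log T/\Delta^2)\quad\text{and}\quad O(K2^KN\log T/\Delta^2).$$

*For every fixed $\eta\le1/50$, any constant valid in (1) satisfies $C_K=\Omega(2^K/K)$.*

Indeed, here $\log T=O(\log(1/\Delta))$, and $\theta^K\le e^{12}2^K$ when $\eta=1/N$. For the last claim, take $\Delta\le\eta$.

The construction behind Theorem 1 exploits credit earned from past matches. One might hope to remove the exponential by discarding that credit. The next theorem shows that the memory of rejections also produces one.

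**Theorem 3.** *There is an absolute constant $K_0$ such that the following holds for all $K\ge K_0$ and $\gamma\in(0,1]$. There are a serial dictatorship with $K$ agents and $K+1$ firms, a noise law, and a horizon $T$ such that:*

- *every agent's stable match is its favorite firm;*
- *$\log T+\Delta^{-2}=O(K\log(K/\gamma))$;*
- *if all request rules are $\gamma$-backoff rules, the last agent has*
$$\mathbb ER_{a_K}(T)=\Omega\Big(\frac{(1+\gamma)^K}{(K\log(K/\gamma))^{5/2}}\Big).$$

A regret bound polynomial in $K$, $1/\Delta$ and $\log T$ thus requires $\gamma=O(\log K/K)$. No fixed backoff rate suffices. The base $1+\gamma$ is exact for the resetting rule on markets without super-optimal firms (Remark 1 in Appendix E). The expectation in Theorem 3 is driven by a rare bad first sample, whereas Theorem 1 uses typical rewards.

**Sketch of the proof.** Theorem 1 rests on two lemmas. The first says that a ledger rule doubles a vacancy.

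**Lemma 1.** *Consider a ledger rule with error $\rho$ up to horizon $T$. Let $1/\varepsilon\ge16$ and $\tau\ge\rho$ be integers with $\tau/\varepsilon^2\le T$. Suppose that $\mathbb EB(\tau)\le D$, and that the expected number of rounds up to $T$ without a call is at most $X$. Then there is a stopping time $\tau'\in[\tau,\tau/\varepsilon^2]$ with*

$$\mathbb E\tau'\ge(2-16\varepsilon)\tau-2D-X.$$

*The expected number of rounds up to $\tau'$ in which the rule does not request is at most $2D+X+\rho+\rho/\varepsilon$.*

The second lemma bounds disturbances that travel down the levels.

**Lemma 2.** *Let $y(a,a')\ge0$ vanish unless $a$ has an earlier level than $a'$. Write $\mathrm{out}(a)=\sum_{a'}y(a,a')$ and $\mathrm{in}(a)=\sum_{a'}y(a',a)$. If $\theta\ge1$ and $\mathrm{out}(a)\le\theta\,\mathrm{in}(a)+z_a$ for all $a$, then*

$$\sum_{a\in\mathcal A_k}\mathrm{in}(a)\le\sum_{j<k}\theta^{k-1-j}\sum_{a\in\mathcal A_j}z_a.$$

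In the hard market, the top agent explores many nearly tied firms and leaves its stable match almost vacant. Each later agent slightly prefers its predecessor's stable match to its own. Lemma 1 doubles the length of the vacancy at each level. The interruptions of the vacancy also grow, but by the same factor $2$, so they never overtake it. This is why we need the exact constant in the first inequality of (A1).

Theorem 2 applies Lemma 2 twice, to sub-optimal matches and then to super-optimal matches. Theorem 3 uses a chain of displaced agents in place of a chain of vacancies.

## 6 Conclusions

The exponential constant of UCB-DMA belongs to the algorithm, and its base lies between $2$ and $2+24\eta$. Other ledger rules inherit the lower bound, and backoff at a fixed rate has an exponential cost of its own. We leave two questions open: whether the exponential can be moved into a term that does not depend on $T$, and whether some request rule that knows nothing about the market avoids it.

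# Appendix

## A Analysis of the request rules

### A.1 Proof of Proposition 1(a)

Put $q=1-p$ and $W=-2\xi/\eta$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal G_t$. The table in Section 4.2 gives

$$p-x=y-q=\begin{cases}-4\eta p&\text{in state pruned},\\ 8\eta q&\text{in state matched},\\ 0&\text{in state collided}.\end{cases}\tag{2}$$

The update gives $\mathbb E_t\,\delta\xi=\eta\ell/2$, $\mathbb E_t|\delta\xi|\le3\eta/2$ and $|\delta\xi|\le\eta/\min(x,y)$. After the first call, $\xi$ changes only when the state changes. Also,

$$1/x+1/y=|\xi|+2\min(1/x,1/y)\le|\xi|+4.$$

**Property (A2).** The mean of $\delta W$ is $-\ell=1-2b_t$. Its second moment is

$$\frac{(\ell-L)^2}{p}+\frac{L^2}{q}\le\frac4x+\frac4y\le2\eta|W|+16.$$

**Property (A3).** If $W_{t-1}\ge\varepsilon t$, then $1/y\ge-\xi\ge\eta\varepsilon t/2$. By (2), $q\le y+4\eta$ in state pruned, and $q\le y$ otherwise. The number of calls in $(\sigma,\sigma']$ made in state pruned is at most $1+P(\sigma')-P(\sigma)$. Therefore

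$$(1-4\eta)\,\mathbb E[P(\sigma')-P(\sigma)]\le\frac{2(1+\log T)}{\eta\varepsilon}+4\eta.$$

**Two potentials.** Regard $V=1/x+\log(xy)$ and $U=1/y+\log(xy)$ as functions of $\xi$. Differentiation gives

$$V'=y,\qquad U'=-x,\qquad V''=U''=\nu^{-2},$$

where $\nu$ is the Euclidean norm of $(1/x,1/y)$.

As $\xi$ varies, $1/x$ and $1/y$ move in opposite directions, and their difference is $\xi$. During an update, this vector therefore moves by at most $|\delta\xi|\le\eta\nu$. Both Taylor remainders are then at most $\eta^2/(2(1-\eta)^2)\le0.525\,\eta^2$. For each call after the first, we obtain

$$\begin{aligned}\tfrac2\eta\,\mathbb E_t\,\delta V&\le y\ell+1.05\,\eta\,\mathbb P_t(\text{state changes}),\\ \tfrac2\eta\,\mathbb E_t\,\delta U&\le-x\ell+1.05\,\eta\,\mathbb P_t(\text{state changes}).\end{aligned}\tag{3}$$

The first call changes each count by at most $1$ and leaves $U,V=O(1)$. Moreover, $U,V\ge-\log(|\xi|+4)$ and $\mathbb E|\xi_\sigma|\le T$. By Jensen's inequality,

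$$\mathbb EU_\sigma,\ \mathbb EV_\sigma\ge-\log(T+4).\tag{4}$$

**Prunes.** We have $q-2b_t+y\ell=(q-y)-2b_tx$. By (2),

$$-2b_tx\le-8\eta b_tx\le-8\eta b_tp+64\eta^2q\,\mathbf 1\{\text{state matched}\}.$$

Here $b_tp$ is the probability of a collision, and $64\eta^2\le1.28\eta$. Together with (2) and (3), this shows that $q-2b_t+\frac2\eta\mathbb E_t\delta V$ is at most $\eta$ times the expected charge of the transition in this table:

| from \ to | pruned | matched | collided |
|---|---|---|---|
| pruned | $0$ | $5.05$ | $-2.95$ |
| matched | $-5.67$ | $0$ | $-6.95$ |
| collided | $1.05$ | $1.05$ | $-8$ |

Give the states pruned, matched and collided the heights $5.5$, $0$ and $6.75$. Every charge is at most the old height minus the new height, so the charges sum to at most $6.75$ along any path. Summing up to $\sigma$ and using (4) gives

$$\mathbb EP(\sigma)\le2\,\mathbb EB(\sigma)+O(\eta^{-1}\log T).$$

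**Collisions.** The expected increment of $C-M$ is $p\ell$. By (3),

$$p\ell+\tfrac2\eta\mathbb E_t\delta U\le|p-x|+1.05\,\eta\,\mathbb P_t(\text{state changes}).$$

By (2), the right side is the expectation of the following charge: $5.05\eta$ for leaving state pruned, $9.05\eta$ for passing from matched to pruned, and $1.05\eta$ for any other change of state.

Assign each change into state pruned to the preceding request. Assign every other change to the request that causes it. Each match then pays at most $14.1\eta$, and each collision at most $6.1\eta$. Using (4),

$$(1-6.1\eta)\,\mathbb EC(\sigma)\le(1+14.1\eta)\,\mathbb EM(\sigma)+O(\eta^{-1}\log T).$$

For $\eta\le1/50$, the ratio of the two coefficients is at most $1+24\eta\le2$. ∎

### A.2 Proof of Proposition 1(b) and (c)

**(b)** Property (A2) holds because $1/p\le T^{1/3}$. Let $Z$ have distribution function $\varphi$, and put $A=T^{2/3}$. The expected number of prunes in (A3) is at most $\sum_t\mathbb P(Z>\varepsilon t/A)\le A\,\mathbb E|Z|/\varepsilon$.

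For (A1), let $\Phi(w)=\mathbb E(w-AZ)^+$. Then $\Phi'(w)=\varphi(w/A)$, $\Phi''=O_\varphi(1/A)$ and $|\Phi(w)-w^+|=O_\varphi(A)$. In each call,

$$\mathbb E_t\,\delta\Phi\le p(1-2b_t)+O_\varphi(T^{-1/3}).$$

Summing gives $\mathbb E[M(\sigma)-C(\sigma)]\ge\mathbb EW_\sigma^+-O_\varphi(A)$. Both parts of (A1) follow, since $W_\sigma^+\ge\max(0,W_\sigma)$ and $\mathbb EW_\sigma=\mathbb E[(P+M+C-2B)(\sigma)]$.

**(c)** Let $W$ be the number of free calls minus the number of blocked calls. Then (A2) is immediate, and (A3) holds with the bound $\rho_0/\varepsilon+\rho_0$.

The quantity $\min(W,\lceil\rho_0\rceil)$ rises by one at each free call with $W<\rho_0$. It falls only at blocked calls, and by at most one. There are therefore at most $B(\sigma)+\rho_0+1$ such free calls. Every other prune is in a blocked call or has $W\ge\rho_0$. Hence $\mathbb EP(\sigma)\le2\,\mathbb EB(\sigma)+2\rho_0+1$. ∎

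### A.3 Backoff rules

**Lemma 3.** *Let $J=\lceil\log T/\log(1+\gamma)\rceil$. For a $\gamma$-backoff rule, $\mathbb E_t\delta w\in[\gamma,1]$ in a blocked call, and $\mathbb E_t\delta w\ge-1$ in a free call. For every stopping time $\sigma\le T$,*

$$\mathbb EP(\sigma)\le\tfrac3\gamma\,\mathbb EB(\sigma),\qquad \mathbb EC(\sigma)\le J(\mathbb EM(\sigma)+1)+1.$$

*Proof.* The drift bounds follow from $p=1/w$. A match lowers $w$ by at least $\min\{w-1,\gamma w/(1+\gamma)\}\ge\gamma(w-1)/2$. A free call therefore has drift at most $-\gamma(1-p)/2$. Since $w$ never falls below its initial value, the expected number of prunes in free calls is at most $2\,\mathbb EB(\sigma)/\gamma$. This gives the first inequality.

After $J$ collisions with no match between them, $w\ge T$. The expected total number of requests made with $w\ge T$ is at most $1$. This gives the second inequality. ∎

## B Proofs of the main lemmas

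### B.1 Proof of Lemma 1

Let $\tau'$ be the first $t\ge\tau$ with $W_t<\varepsilon(t+1)$, capped at $\tau/\varepsilon^2$. Up to $\tau'$, a round without a request either has no call or is a prune. Apply (A1) up to $\tau$, and (A3) between $\tau$ and $\tau'$. This proves the last assertion.

By (A2), $\mathbb EW_\tau\ge\tau-X-2D$ and $\mathbb EW_t^2\le\mathbb EW_{t-1}^2+3\,\mathbb E|W_{t-1}|+\rho$. Thus $Y^2=\max_{t\le\tau}\mathbb EW_t^2$ satisfies $Y^2\le3\tau Y+\tau^2$, and so $Y^2\le11\tau^2$.

Put $R=\tau/\varepsilon$ and $g(w)=Rw^+/(R+w^+)$. Since $g(w)\ge w-w^2/R$,

$$\mathbb Eg(W_\tau)\ge(1-11\varepsilon)\tau-X-2D.$$

For $w\ge0$ and every real $v$,

$$g(w+v)\ge g(w)+\frac{R^2v-Rv^2}{(R+w)^2}.\tag{5}$$

When $w+v\ge0$, this follows from the exact first-order remainder $-R^2v^2/((R+w)^2(R+w+v))$. When $v<-w$, the right side of (5) is increasing in $v$ and vanishes at $v=-w$, so it is negative.

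By (5) and (A2), in each round $\tau<t\le\tau'$ with $w=W_{t-1}$, the expected increment of $g(W)$ is at least

$$-\frac{R^2+R(w+\rho)}{(R+w)^2}\ge-1-\varepsilon.$$

Since $g(w)\le\min(w^+,R)$, either way of stopping gives $g(W_{\tau'})\le2\varepsilon\tau'$. Optional stopping now yields

$$2\varepsilon\,\mathbb E\tau'\ge(1-11\varepsilon)\tau-X-2D-(1+\varepsilon)(\mathbb E\tau'-\tau).$$

The claim follows from $(2-10\varepsilon)/(1+3\varepsilon)\ge2-16\varepsilon$. ∎

### B.2 Proof of Lemma 2

Let $\Phi_k$ be the sum of $y(a,a')$ over $a$ of level at most $k$ and $a'$ of level greater than $k$. Let $I_k=\sum_{a\in\mathcal A_k}\mathrm{in}(a)$. Then $\Phi_0=0$, $I_k\le\Phi_{k-1}$, and

$$\Phi_k\le\Phi_{k-1}+(\theta-1)I_k+\sum_{a\in\mathcal A_k}z_a\le\theta\Phi_{k-1}+\sum_{a\in\mathcal A_k}z_a.$$

Iterating proves the lemma. ∎

### B.3 A standard UCB estimate

**Lemma 4.** *Suppose $u_a(f')-u_a(f)\ge\Delta$. For any request rules, the expected number of rounds up to $T$ in which $a$ matches $f$ while $f$ precedes $f'$ in its scan order is $O(\log T/\Delta^2)$.*

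*Proof.* We follow [LS20, Chapter 8], counting matches in place of rounds. In such a round, either the index of $f'$ is at most $u_a(f')-\Delta/2$, or the index of $f$ is at least $u_a(f)+\Delta/2$.

Different such rounds have different total match counts $s$. A union bound over $s$ and the sample size of $f'$ bounds the first case by

$$\sum_{s\ge1}\frac1{\beta(s+1)}\sum_{k\ge1}e^{-k\Delta^2/8}=O(\Delta^{-2}).$$

Different such rounds also have different sample sizes $k$ for $f$. Once $k>32\log\beta(T)/\Delta^2$, the second case requires $\hat\mu_k\ge u_a(f)+\Delta/4$. These probabilities sum to $O(\Delta^{-2})$. ∎

## C Proof of Theorem 1

**The market.** Every firm ranks the agents in the order $a_1,\dots,a_K$. The firms are $f_1,\dots,f_K$ and $m=N-K\ge1024K$ *decoys*. Put $\kappa=1/(4K)$.

- Agent $a_1$ values $f_1$ at $3/4$. It values the decoys at distinct points of $[3/4-2\Delta,\,3/4-\Delta]$, including the right endpoint.
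- For $i\ge2$, agent $a_i$ values $f_{i-1}$ at $3/4+\kappa$ and $f_i$ at $3/4$.
- All other utilities are distinct numbers in $[0,1/4]$.

The stable matching pairs $a_i$ with $f_i$, and the gap is $\Delta$. Set $\tau=mn$ and $\varepsilon=1/(16K)$.

We have $n\ge1/\Delta\ge N^c$ and $\log T=O(K\log(1/\Delta))$. Taking $c$ large therefore ensures

$$2KN(1+\log_2T)\,n^{-1/8}\le\tfrac12,\qquad 8\log\beta(T)<\kappa^2\sqrt n,\qquad\sqrt n\ge192K^2.\tag{6}$$

It also ensures that the error $O(\eta^{-1}\log T)$ of UCB-DMA is at most $n/(48K^2)$ whenever $\eta\ge\Delta$.

**Step 1: typical rewards.** Call the reward table *good* if $|\hat\mu_k-u_a(f)|\le\sqrt{\log n/(2k)}$ for all pairs $(a,f)$ and all $k\le T$. For one pair and one dyadic range of $k$, the sub-Gaussian maximal inequality bounds the failure probability by $2n^{-1/8}$. By (6), the table is good with probability at least $1/2$. In Steps 1–4 we condition on a good table.

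Suppose $a$ has more than $\sqrt n$ matches with $f$. Then each of its bonuses is at least the corresponding estimation error, so each of its indices is at least the true utility. By (6), the index of $f$ is below $u_a(f)+\kappa$. Hence

$$f\text{ comes after every }f'\text{ with }u_a(f')\ge u_a(f)+\kappa\text{ in the scan order.}\tag{7}$$

Call a round *exploratory* for $a$ if one of its rules requests a firm with which $a$ has at most $\sqrt n$ previous matches. For each firm, apply (A1) up to the match that exceeds this threshold, or up to $T$ if that comes first. The expected number of exploratory rounds is then at most

$$X=N(3\sqrt n+3+\rho).$$

This bound also holds conditionally on the coins of higher-ranked agents. Put $Z=X+\rho+\rho/\varepsilon$. Since $N\le2m$, the bound on $\rho$ and (6) give

$$Z\le m(12\sqrt n+3\rho)\le\frac{\tau}{8K^2}.\tag{8}$$

**Step 2: interference from earlier agents.** Let $h_i$ be the expected number of rounds up to $T$ in which $f_i$ is blocked for $a_i$. For $j<i$, let $y(a_j,a_i)$ be the expected number of matches of $a_j$ with $f_i$. Then $\mathrm{in}(a_i)=h_i$.

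Suppose $a_j$ matches some $f_i$ with $i>j$. By (7), either the round is exploratory for $a_j$, or $a_j$ prunes $f_j$ in that round. So (A1) gives $\mathrm{out}(a_j)\le X+\rho+2h_j$. By Lemma 2,

$$h_i\le2^{i-1}Z.\tag{9}$$

**Step 3: the first vacancy.** Agent $a_1$ is never blocked. Consider a round $t\le\tau$ in which it has more than $64n$ previous matches with $f_1$. Then $\log\beta(t)\ge\log n$, so each estimation error is at most half the corresponding bonus.

Some decoy has at most $n$ matches. Its index exceeds that of $f_1$ by at least

$$\Big(\frac12-\frac3{16}\Big)\sqrt{\frac{2\log\beta(t)}n}-2\Delta\ \ge\ \Big(\frac5{16}\sqrt{50}-2\Big)\Delta>0.$$

So $a_1$ can request $f_1$ in this round only if it prunes a decoy. By (A1), each decoy is pruned at most $\rho$ times in expectation. The expected number $d_1$ of requests by $a_1$ for $f_1$ up to round $\tau$ therefore satisfies

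$$d_1\le64n+1+m\rho\le\frac{\tau}{8K}.\tag{10}$$

**Step 4: doubling.** We construct times $\tau_i\in[\tau,\varepsilon^{-2(i-1)}\tau]$, starting from $\tau_1=\tau$. Each $\tau_i$ will be determined by the coins of $a_1,\dots,a_i$. Let $D_i$ count the rounds up to $\tau_i$ in which one of these agents requests $f_i$. Put $t_i=\mathbb E\tau_i$ and $d_i=\mathbb ED_i$.

For $i\ge2$, condition on the coins of $a_1,\dots,a_{i-1}$. This fixes $\tau_{i-1}$ and $D_{i-1}$. Consider the rule of $a_i$ for its favorite firm $f_{i-1}$, in the market restricted to $a_1,\dots,a_i$. It has at most $D_{i-1}$ blocked calls up to $\tau_{i-1}$. By (7), it is called in every round that is not exploratory for $a_i$. Let $\tau_i$ be the stopping time supplied by Lemma 1.

Whenever this rule requests, $a_i$ does not request $f_i$. Averaging over the earlier coins and using (9), we get

$$t_i\ge(2-1/K)\,t_{i-1}-2d_{i-1}-Z,\qquad d_i\le2d_{i-1}+2^iZ.$$

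The second recursion gives $d_i/2^i\le d_1/2+(i-1)Z$. Substituting into the first gives

$$\frac{t_i}{2^i}\ge\Big(1-\frac1{2K}\Big)\frac{t_{i-1}}{2^{i-1}}-\frac{d_1}2-(i-1)Z.$$

Now $(1-1/(2K))^{K-1}\ge1/2$. With (8) and (10), this yields

$$\frac{t_K}{2^K}\ge\frac\tau4-\frac\tau{16}-\frac\tau{16}=\frac\tau8,\qquad\frac{d_K}{2^K}\le\frac{3\tau}{16K}\le\frac\tau{16}.$$

Since $\tau_K\le T$, firm $f_K$ receives no request in at least $t_K-d_K\ge2^K\tau/16$ rounds in expectation. Removing the conditioning on the table, the expected number of unstable rounds is at least $2^K\tau/32$.

**Step 5: from instability to regret.** The total regret of any round is at least $-K\kappa=-1/4$.

Suppose a round is unstable and $a_1$ requests $f_1$. Let $a_i$ be the first agent that does not request its stable match. It either collides at $f_{i-1}$ or receives utility at most $1/4$. The total regret of that round is thus at least $1/2-K\kappa=1/4$. In every round, then, the total regret is at least

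$$\tfrac14\mathbf 1\{\text{unstable}\}-\tfrac12\mathbf 1\{a_1\text{ does not request }f_1\}.$$

By Lemma 4 and (A1), the second indicator has expected sum $O(N\log T/\Delta^2)+\rho=O(K\tau)$. Therefore

$$\sum_a\mathbb ER_a(T)\ge\frac{2^K\tau}{128}-O(K\tau).$$

This is $\Omega(2^K\tau)$ for $K\ge K_0$, and $\tau=\Theta(N\log(1/\Delta)/\Delta^2)$. ∎

## D Proof of Theorem 2

Let $z$ be a sufficiently large constant times $|\mathcal F|\log T\,(\Delta^{-2}+\eta^{-1})$. Put $S_k=\sum_{j\le k}\theta^{k-j}|\mathcal A_j|$, and note that $\theta^{k-j}S_j\le S_k$ for $j\le k$. For each agent $a$, define the following expected counts up to $T$:

- $h_a$: rounds in which $f_a^*$ is blocked for $a$;
- $s_a$: matches with sub-optimal firms;
- $q_a$: matches with super-optimal firms;
- $v_a$: rounds in which $a$ does not request $f_a^*$.

Then $\mathbb ER_a(T)\le v_a+h_a$. By (A1), agent $a$ prunes $f_a^*$ at most $2h_a+\rho$ times in expectation.

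**Sub-optimal matches.** In a sub-optimal match, either the matched firm precedes $f_a^*$ in the scan order, or $f_a^*$ is pruned. Lemma 4 therefore gives $s_a\le z+2h_a$.

Let $y(a,a')$ be the expected number of matches of $a$ with $f_{a'}^*$ if that firm prefers $a$ to $a'$, and $0$ otherwise. By (S1), Lemma 2 applies with factor $2$, with $\mathrm{in}(a)=h_a$ and $\mathrm{out}(a)\le s_a$. Hence

$$\sum_{a\in\mathcal A_k}h_a\le zS_k.\tag{11}$$

**Super-optimal matches.** If $a$ does not request $f_a^*$, then either another of its rules requests, or it makes a fallback request. A fallback requires that $f_a^*$ be pruned. By Proposition 1(a), each rule makes at most $\theta\,\mathbb EM(T)+\rho$ requests in expectation. Since $\theta\le3$,

$$v_a\le\theta(q_a+s_a)+|\mathcal F|\rho+2h_a+\rho\le\theta q_a+8h_a+O(z).\tag{12}$$

Now let $y(a,a')$ be the expected number of matches of $a'$ with $f_a^*$ if that firm is super-optimal for $a'$, and $0$ otherwise. By (S2), such a match can occur only when $a$ does not request $f_a^*$. So $\mathrm{out}(a)\le v_a$ and $\mathrm{in}(a)=q_a$. Lemma 2, with (11) and (12), gives

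$$\sum_{a\in\mathcal A_k}q_a\le\sum_{j<k}\theta^{k-1-j}\,O(zS_j)=O(kzS_k).$$

By (11) and (12), the total regret of level $k$ is $O(kzS_k)$. Summing over $k\le i$ and using $S_k\le\theta^{k-i}S_i$ completes the proof. ∎

## E Proof of Theorem 3

**The market.** Set

$$\tau=\lceil(K/\gamma)^{3K}\rceil,\qquad T=(5K)^K\tau,\qquad r=\sqrt{2\log\beta(\tau)},\qquad\Delta=1/r.$$

Every firm ranks the agents in the order $a_1,\dots,a_K$.

- Agent $a_1$ values $f_1$ at $1/2+\Delta$ and $f_2$ at $1/2$.
- For $i\ge2$, agent $a_i$ values $f_i$ at $1$ and $f_{i+1}$ at $1/2$.
- All other utilities are distinct numbers in $[0,1/4]$.

The pair $(a_1,f_1)$ has standard Gaussian noise, and all other rewards are noiseless. The first two assertions of the theorem are immediate.

**Step 1: a bad first sample.** Let $\mathcal E$ be the event that the first reward of $a_1$ at $f_1$ is below $1/2-r$. The Gaussian tail bound gives

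$$\mathbb P(\mathcal E)=\Omega\big(r^{-1}e^{-(r+1/r)^2/2}\big)=\Omega\big(\tau^{-1}\log^{-5/2}\tau\big).\tag{13}$$

Condition on a reward table in $\mathcal E$. Agent $a_1$ is never blocked, so its windows stay at $1$ and it never prunes. After its first match with $f_1$, the index of $f_1$ stays below $1/2$ through round $\tau$. The index of $f_2$ is always at least $1/2$. So $a_1$ requests $f_1$ at most once up to round $\tau$.

**Step 2: other firms.** Put $k_0=32\log\beta(T)$. A firm with more than $k_0$ matches has bonus below $1/4$. In this proof, a round is *exploratory* for an agent if one of its rules requests a firm with at most $k_0$ previous matches. By Lemma 3, the expected number of such rounds is at most

$$X=(K+1)(k_0+2)(J+1).$$

This also holds conditionally on the coins of higher-ranked agents.

Let $e_i$ be the expected number of rounds up to $T$ that are exploratory for $a_i$ or in which $a_i$ prunes $f_{i+1}$. In all other rounds, $a_i$ requests $f_i$ or $f_{i+1}$ through the corresponding rule. Hence $f_{i+1}$ is blocked for $a_i$ in at most $\sum_{j<i}e_j$ rounds in expectation. Lemma 3 gives $e_i\le X+\frac3\gamma\sum_{j<i}e_j$, and so

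$$e_i\le(4/\gamma)^{i-1}X.\tag{14}$$

**Step 3: passing the delay down.** Start from $\tau_1=\tau$. We construct times $\tau_i$ determined by the coins of $a_1,\dots,a_i$. Let $D_i$ count the rounds up to $\tau_i$ in which $a_i$ does not request $f_{i+1}$. Put $t_i=\mathbb E\tau_i$ and $d_i=\mathbb ED_i$. The first request of $a_1$ for $f_1$ is exploratory, so Steps 1 and 2 give $d_1\le X$.

For $i\ge2$, condition on the coins of the earlier agents, and write $\sigma=\tau_{i-1}$ and $D=D_{i-1}$. Consider the rule of $a_i$ for $f_i$, and let $w$ be its window after round $\sigma$. The rule is called in every round that is not exploratory for $a_i$. Its firm is free in at most $D$ of the first $\sigma$ rounds. Lemma 3 gives

$$\mathbb Ew\ge1+\gamma(\sigma-X-D)-D\ge1+\gamma\sigma-X-2D.$$

In each round, the window rises by at most $1$ in expectation, and its square rises by at most three times the window in expectation. Hence $\mathbb Ew^2\le1+3\sum_{t\le\sigma}t\le4\sigma^2$.

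Let $G$ be the number of consecutive rounds after $\sigma$ in which this rule does not request. Define $\tau_i=\sigma+\min(G,4K\sigma)$, so that $\tau_i\le(5K)^{i-1}\tau<T$.

Given the history through round $\sigma$, the variable $G$ stochastically dominates a geometric variable with mean $w-1$ and second moment at most $2w^2$. Apply the inequality $\min(v,A)\ge v-v^2/(4A)$ to that geometric variable, with $A=4K\sigma$. Averaging over all coins gives

$$t_i\ge\Big(1+\gamma-\frac1{2K}\Big)t_{i-1}-2d_{i-1}-X.\tag{15}$$

The rule makes no request in $(\sigma,\tau_i]$, and it has at most $D$ matches up to $\sigma$. Lemma 3 and Step 2 therefore give

$$d_i\le(J+1)(d_{i-1}+1)+e_i.$$

By (14) and induction, $d_i\le Q^iX$, where $Q=J+2+4/\gamma$.

**Step 4: conclusion.** We have $Q=O((K/\gamma)^2)$ and $X=O((K/\gamma)^5)$. For $K\ge K_0$, the choice of $\tau$ thus ensures $3KQ^KX\le\tau/16$. Iterating (15),

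$$t_K-d_K\ge\tfrac12(1+\gamma)^{K-1}\tau-\tfrac1{16}(1+\gamma)^K\tau-\tfrac1{16}\tau\ge\tfrac18(1+\gamma)^K\tau.$$

So $a_K$ requests $f_{K+1}$ in at least this many rounds in expectation, and it loses at least $1/2$ each time. Its regret is nonnegative in every round and for every reward table. Multiplying by (13) and using $\log\tau=O(K\log(K/\gamma))$ proves the theorem. ∎

**Remark 1.** Suppose each collision multiplies $w$ by exactly $1+\gamma$, and each match resets $w$ to $1$. The drift of $w$ is then $\gamma$ in a blocked call and $-(1-p)$ in a free call. Hence $\mathbb EP(\sigma)\le(1+\gamma)\,\mathbb EB(\sigma)$, and the first application of Lemma 2 in Appendix D holds with factor $1+\gamma$.

If no agent has a super-optimal firm, Lemma 3 also gives $v_a\le(J+1)(s_a+|\mathcal F|)+(1+\gamma)h_a$. In such $\alpha$-reducible markets, the total regret is at most $(1+\gamma)^K$ times a polynomial in $|\mathcal F|$, $1/\gamma$, $1/\Delta$ and $\log T$. This matches the base in Theorem 3.
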